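# Aftermarkets Can Spoil Every Equilibrium of the Uniform-Price Auction

Claude

*Autonomous unpublished manuscript*

## Abstract

Units sold in a uniform-price auction can often be resold. Babaioff, Immorlica, Li and Lucier showed that with $m$ units, resale can create an equilibrium with only an $O(1/\log m)$ fraction of the optimal welfare, and that a suitable reserve price restores one half. We ask whether selecting a better equilibrium or a better reserve can improve matters. For every $m\ge2$ and $\epsilon>0$ we construct a market with independent values in which the auction alone has a nearly efficient equilibrium. Once a posted-price aftermarket is added, perfect Bayesian equilibria exist and *every* one of them obtains at most a $1/m+\epsilon$ fraction of the optimum. This is essentially tight among equilibria in which nobody underbids for her first unit, since these always obtain $1/(m+1)$. In a second market, every perfect Bayesian equilibrium under *every* public anonymous reserve obtains at most $m/(2m-1)+\epsilon$. Thus one half is asymptotically optimal even if the seller picks both the reserve and the equilibrium. The constructions use heavy-tailed values, an aftermarket whose sellers are dealers holding a single unit, a specific tie-breaking rule, and disclosure of who set the price.

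## 1 Introduction

Lower bounds on the welfare of an auction usually exhibit one bad equilibrium. This leaves the format a natural defense: the participants might play a different one. For the second-price auction with resale, the defense has force. Speculation creates inefficient equilibria, but bidding one's value remains an equilibrium (Garratt and Tröger, 2006; Garratt et al., 2009). Does the uniform-price auction, which sells many units at the highest losing bid, have the same defense?

**Background: Emission Allowances and Resale.** Carbon allowances are commonly sold by uniform-price auction and then traded. Motivated by these markets, Babaioff et al. (2021) studied an auction of $m$ units followed by a voluntary, unsubsidized aftermarket. They constructed an equilibrium in undominated strategies that loses a factor $\Omega(\log m)$ of the optimal welfare. They also proposed a remedy. With independent values and a reserve equal to half the expected optimal welfare per unit, every equilibrium obtains half of the optimum.

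Both results concern the worst equilibrium. They leave open the possibility that a good equilibrium is always available, and that with a well-chosen reserve it does much better than one half. We rule out both possibilities.

**Aftermarkets Can Eliminate All Good Equilibria.** Our first result raises the loss from logarithmic to linear and extends it from one equilibrium to all of them.

**Theorem** (informal). There is a market whose uniform-price auction has a nearly efficient equilibrium in isolation, but in which, once a posted-price aftermarket is added, every perfect Bayesian equilibrium obtains at most roughly $1/m$ of the optimal welfare.

The market has large buyers and $m-1$ small dealers. A dealer who wins one unit takes no risk: a buyer has paid the same price, so she can pass her unit on at cost. Roughly speaking, she stays out only if her entry would push the price up to the buyer's full value. But each dealer occasionally needs a unit herself and enters regardless. That price is therefore sometimes charged, and a buyer of many units shades his bids to avoid it. This lets the dealers in.

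The dealers could now resell efficiently, but they do not. A buyer with a high value can imitate one with a lower value, which limits what low asking prices can earn. The dealers prefer to wait for a rare buyer with a very high value, and their units mostly go unused.

We also show that the loss is at most $m+1$, under any aftermarket, whenever agents bid at least their value for the first unit. The equilibrium of Babaioff et al. has this property, and so does an equilibrium of our market.

**No Reserve Price Beats One Half.** The same analysis, with dealers who have a modest use for the units, bounds what reserves can do.

**Theorem** (informal). There is a market with an aftermarket in which, for every public anonymous reserve price, every perfect Bayesian equilibrium obtains at most roughly $m/(2m-1)$ of the optimal welfare.

Posted prices already guarantee one half under aftermarkets, and the discriminatory auction guarantees $1-1/e$ (Babaioff et al., 2021). So for large $m$, allowing bids above the reserve adds almost nothing to the worst-case guarantee of a posted price. For $m\ge3$, the best reserve with the best equilibrium guarantees less than the discriminatory auction does at its worst equilibrium.

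**Scope.** The lower bounds allow mixed, asymmetric and weakly dominated bidding, and arbitrary beliefs off the equilibrium path. They concern exact equilibria, and the incentive that lets dealers in is small. The values span a range exponential in a polynomial of $m/\epsilon$. We fix the tie-breaking rule, the information disclosed and the resale rules, all within the model of Babaioff et al. We make no claim about other choices.

### 1.1 Additional Related Work

**Speculation and Resale.** Garratt and Tröger (2006) construct speculative equilibria in single-item auctions, and Hafalir and Krishna (2009) show that resale can lower the welfare of a first-price auction. The closest economic idea to ours is due to Pagnozzi (2010). In a uniform-price auction with complete information, he shows that a high-value bidder may concede units to a speculator to keep the price low. Pagnozzi and Saral (2015) study this effect when resale can fail. We know of no earlier super-constant welfare loss that applies to all equilibria of the uniform-price auction with resale.

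**Multi-Unit Auctions.** Demand reduction can make every equilibrium of the stand-alone auction inefficient (Ausubel et al., 2014). Without overbidding, however, the loss is at most a constant factor (de Keijzer et al., 2013).

**Techniques.** Like Babaioff et al., we use an equal-revenue distribution to make monopoly resale wasteful. To handle arbitrary signaling, we combine the revenue bound of Myerson (1981) with the logic of the ratchet effect (Freixas et al., 1985). Our second market is modeled on the classical tight example for the prophet inequality (see Kleinberg and Weinberg, 2012). The existence proof for the stand-alone auction follows the limiting method of Simon and Zame (1990) and Jackson et al. (2002).

## 2 Preliminaries

### 2.1 The Allocation Problem

A seller has $m\ge2$ identical units. Agents are risk-neutral with quasi-linear utilities. Their valuations have non-increasing marginals and are drawn independently from known distributions. We write $\mathrm{OPT}$ for the expected optimal welfare, and $\mathrm{Wel}$ for the expected welfare of the final allocation in a given equilibrium.

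### 2.2 The Auction

In the *uniform-price auction with reserve $r\ge0$*, the reserve is announced and each agent $i$ submits bids $b_{i1}\ge\dots\ge b_{im}\ge0$. Bids of at least $r$ are *eligible*. The $m$ highest eligible bids win, or all of them if there are fewer. Agent $i$ receives $x_i$ units and pays $p$ for each, where $p$ is the larger of $r$ and the $(m+1)$-st highest bid.

The *threshold* $\theta_i$ is the larger of $r$ and the $m$-th highest bid of the agents other than $i$. We use the following facts without comment.

- A bid above $p$ wins, and a winning bid is at least $p$.
- If $p>r$, or if an eligible bid loses, then all $m$ units are sold.
- If $x_i\ge1$ then $p\ge\theta_i$. If $x_i=0$ then every winning bid is at least $\theta_i$.

### 2.3 The Combined Market

After the auction, agents observe the allocation and possibly further signals. They then take part in a *trade mechanism*. This is a mechanism that runs no deficit and in which each agent can secure the value of her auction allocation by opting out.

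**Equilibria.** A Bayes–Nash equilibrium (BNE) is a profile of possibly mixed strategies for the whole game from which no type of any agent gains by deviating. A perfect Bayesian equilibrium (PBE) is a BNE in which play is also optimal at every information set, given beliefs that follow Bayes' rule where it applies. In particular, a buyer facing a final offer accepts it if the price is below his value and rejects it if the price is above.

## 3 Welfare Loss in Every Equilibrium

**Theorem 1.** *For every $m\ge2$ and $\epsilon>0$, there are parameters for the market of Example 1, with its tie-breaking, disclosure and resale rules, such that the following hold with no reserve.*

1. *The auction alone has a BNE with $\mathrm{Wel}\ge(1-\epsilon)\mathrm{OPT}$.*
2. *The combined market has a PBE.*
3. *Every PBE of the combined market has $\mathrm{Wel}\le(1/m+\epsilon)\mathrm{OPT}$.*

**Example 1.** Let $h\ge4$ be an integer, $L=h^3$, and $c\in\{0,L\}$. Define *levels* $z_t=Lh^{2t}$ for $t=1,\dots,L+2$, and let $Z=z_{L+2}$. The levels have weights
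$$w_1=\dots=w_L=1,\qquad w_{L+1}=h,\qquad w_{L+2}=h^2 .$$
We call the last two levels *heavy*.

There are $h$ *buyers*. Buyer $j$ has the same value $v_j$ for every unit. It equals $z_t$ with probability $w_t/(hz_t)$, and is $0$ with the remaining probability. A buyer is *active* if $v_j>0$. Let $v^*=\max_jv_j$.

There are $m-1$ *dealers*, each of whom values only one unit. A dealer is *high*, with value $2Z$, with probability $1/Z$. Otherwise she is *low*, with value $c$.

Among equal bids, those of buyers rank above those of dealers. Among buyers, those whose first bid exceeds the tied amount come first. Remaining ties are broken by index. After the auction, the seller announces the allocation, the price, and the *price setter*, who is the owner of the highest-ranked eligible losing bid, if there is one.

The aftermarket has a position limit: only a dealer who holds exactly one unit may sell. Each such dealer may post a non-negative take-it-or-leave-it price. The buyers then arrive in index order and purchase any of the offered units that remain. This is a trade mechanism.

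We record some estimates. Let $V=\sum_tw_t\le 2L$, and let $q=\sum_tw_t/z_t$, which bounds the probability that some buyer is active. Each level is at most half as likely as the one before it, so
$$z_t\Pr[v_j\ge z_t]\le\frac{2w_t}{h},\qquad z_t\Pr[v_j>z_t]\le\frac{w_t}{h},\qquad q\le\frac{2}{h^2L},\qquad Vq\le1. \tag{1}$$

The optimal welfare is at most $mV+(m-1)c+2m$. It is at least $(1-q)(mV+(m-1)c)$, since we can give everything to a lone active buyer, and one unit to each dealer when no buyer is active. With $o(1)$ referring to $h\to\infty$ for fixed $m$,
$$\mathrm{OPT}=(1+o(1))\,\big(mL+(m-1)c\big). \tag{2}$$

The next two propositions are proved in Appendix B.

**Proposition 1.** *With no reserve and no aftermarket, Example 1 has a BNE in which nobody overbids and $\mathrm{Wel}\ge(1-o(1))\mathrm{OPT}$.*

**Proposition 2.** *If $r\le c$, the following is a PBE of the combined market. Everyone bids $0$ on all units but the first. On the first unit, buyers and high dealers bid their values and low dealers bid $Z$. Low dealers ask $Z$ in the aftermarket, high dealers make no offer, and buyers accept any price up to their value.*

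Our main step is a bound for arbitrary equilibria, proved in Appendix A. It says that each low dealer who submits an eligible bid effectively removes one unit from the buyers.

**Proposition 3.** *Fix $r<z_1$ and any PBE of the combined market in Example 1. Let $K$ be the number of low dealers whose first bid is eligible, and let $\kappa=\mathbf E[K]$. Then*
$$\mathrm{Wel}\le(m-\kappa)L+\kappa c+\frac{9m^2L}{h}.$$

*Proof of Theorem 1.* Take $c=0$ and $h$ large. The first two claims follow from Propositions 1 and 2. With no reserve all bids are eligible, so $\kappa=(m-1)(1-1/Z)$. Proposition 3 gives $\mathrm{Wel}\le(1+o(1))L$, while $\mathrm{OPT}=(1+o(1))mL$ by (2). ∎

**Discussion.** Babaioff et al. also give an example with loss $\Omega(\log(\gamma m))$ in which no agent wins more than a $\gamma$ fraction of the units. That bound is constant at $\gamma=1/m$. In the equilibrium of Proposition 2 nobody wins more than one unit, and the loss is nearly $m$. Dispersed auction winnings therefore do not indicate an efficient market.

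### 3.1 A Matching Guarantee

A substantially larger loss requires some agent to underbid for her first unit.

**Proposition 4.** *Consider any market, and the uniform-price auction with no reserve followed by any signals and any trade mechanism. If in a BNE every agent's first bid is at least her value for one unit, then $\mathrm{Wel}\ge\mathrm{OPT}/(m+1)$.*

*Proof.* Pick an agent with the highest value $\bar v$ for one unit, and let $E$ be the event that she wins a unit. Since marginals are non-increasing, $\mathrm{OPT}\le m\mathbf E[\bar v]$. Since the aftermarket runs no deficit, $\mathrm{Wel}$ is at least the total expected utility plus the auction revenue $m\mathbf E[p]$.

Each agent could keep her bid and opt out of the aftermarket. Hence $\mathrm{Wel}$ is at least the expected welfare of the auction allocation, which is at least $\mathbf E[\bar v\mathbf 1_E]$. Each agent could also bid zero and opt out, so expected utilities are non-negative. Outside $E$ we have $p\ge\bar v$, so $\mathrm{Wel}\ge m\mathbf E[\bar v\mathbf 1_{E^c}]$. Adding $m$ times the first bound to the second proves the claim. ∎

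Theorem 1 and Proposition 2 show that the worst loss over such equilibria is at least $m$, so it lies between $m$ and $m+1$. We do not claim that every market has an equilibrium of this kind.

## 4 The Limits of Reserve Prices

For independent values with non-increasing marginals, Babaioff et al. (2021, Theorem 5) prove that the reserve $\mathrm{OPT}/(2m)$ gives $\mathrm{Wel}\ge\mathrm{OPT}/2$ in every BNE, for any signals and trade mechanism. Optimizing over both reserves and equilibria improves this guarantee by at most $1/(4m-2)$.

**Theorem 2.** *For every $m\ge2$ and $\epsilon>0$, take the market of Example 1 with $c=L$ and $h$ sufficiently large. For every reserve $r\ge0$, every PBE of the combined market satisfies*
$$\mathrm{Wel}\le\Big(\frac{m}{2m-1}+\epsilon\Big)\mathrm{OPT}.$$
*A PBE exists for every $r\le L$, a range that includes $\mathrm{OPT}/(2m)$. With no reserve and no aftermarket, there is a BNE with $\mathrm{Wel}\ge(1-\epsilon)\mathrm{OPT}$.*

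*Proof.* By (2), $\mathrm{OPT}=(1+o(1))(2m-1)L$. The existence claims now follow from Propositions 1 and 2.

If $r<z_1$, Proposition 3 gives $\mathrm{Wel}\le mL+9m^2L/h$, whatever the value of $\kappa$.

Suppose $r\ge z_1$. Expected utilities are non-negative, so revenue is at most $\mathrm{Wel}$, and at most $\mathrm{Wel}/z_1$ units are sold in expectation. Low dealers therefore contribute at most $L\cdot\mathrm{Wel}/z_1=\mathrm{Wel}/h^2$ to the welfare. Buyers contribute at most $mV$ and high dealers at most $2m$. Hence $\mathrm{Wel}\le(1+o(1))mL$, uniformly in $r$. ∎

For $r>L$ we bound all equilibria but do not prove that one exists.

## Appendix A: Proof of Proposition 3

Fix $r<z_1$ and a PBE. We use only that it is a BNE, and that a unit offered at price $P$ is sold if $P<v^*$ and unsold if $P>v^*$. Statements about equilibrium play hold almost surely. We write $\mathbf E[X;E]$ for $\mathbf E[X\mathbf 1_E]$.

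Three observations recur.

- **Undercutting.** A dealer can lower an offer by an arbitrarily small amount. When evaluating her deviations, we may therefore treat an offer at $P>0$ as accepted whenever $v^*\ge P$.
- **No bargains.** Suppose an event determined by the announcement implies $v^*\ge z$. Then on that event no unit is offered below $z$, since a slightly higher offer would also be accepted.
- **Independence.** The values and bids of the agents other than dealer $i$ keep their joint distribution when we condition on $i$ being high.

### A.1 Equilibrium Prices

We first show that a dealer loses nothing, including information, by bidding on one unit only.

**Claim 1.** *Suppose a low dealer $i$ draws $b$ from her equilibrium strategy but submits $(\beta,0,\dots,0)$ with $\beta\ge b_1$. Let $x_i$ and $p$ be the outcome that $b$ would have produced. If she wins, she gets one unit at price $\theta_i$ and can tell whether $x_i\ge1$. Whenever $x_i\ge1$, she can obtain at least her equilibrium payoff plus $(x_i-1)p$.*

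*Proof.* Her zero bids are ineligible or rank below all the buyers' bids. So if she wins, she gets one unit at price $\theta_i$, and the price setter, if any, owns the $m$-th ranked bid of the others. The price and the price setter's name determine whether $b_1$ would have won.

She can also reconstruct the announcement that would follow if $b$ won exactly one unit. The allocation would be the same, and the highest losing bid would be the higher-ranked of $b_2$ and the others' $m$-th bid. She makes the offer her equilibrium strategy prescribes after that announcement, except that she keeps the unit if this offer is at most $c$.

If $x_i=1$, she pays no more than in equilibrium and does no worse in the aftermarket. If $x_i\ge2$, the position limit makes her equilibrium payoff $c-x_ip$, whereas she now obtains at least $c-\theta_i\ge c-p$. ∎

**Lemma 1.**

*(a) A high dealer $i$ never resells, and if $\theta_i<2Z$ then $p=\theta_i$.*

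*(b) If $p>0$, no inactive buyer wins a unit and no dealer wins more than one. Hence, if all $m$ units are sold at a positive price, an active buyer wins.*

*Proof.* No unit is resold above $Z$. A high dealer's payoff is thus always at most $(2Z-\theta_i)^+$, and she obtains exactly this by bidding truthfully and not reselling. So equality holds in equilibrium. It implies that she never resells, that she wins whenever $\theta_i<2Z$, and that $x_ip=\theta_i\le p$ whenever she wins. This gives (a), and (b) for high dealers.

For low dealers, (b) follows from Claim 1 with $\beta=b_1$. An inactive buyer never has a positive payoff and can secure zero, so he never pays anything. The last statement holds because there are only $m-1$ dealers. ∎

**Lemma 2.** *We have $p\le\max(r,v^*)$. For every dealer $i$, if $\theta_i<2Z$ then $\theta_i\le\max(r,v^*)$.*

*Proof.* If $p>r$, an active buyer wins by Lemma 1(b). Suppose the first claim fails, and let $z$ be the least level with $\Pr[p>v^*=z]>0$. By minimality, $p>z$ implies $v^*\ge z$. So no unit is offered below $z$ when $p>z$.

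There are a buyer $j$, a value $v\le z$ and a number $y>z$ such that, with positive probability, $j$ has value $v$ and wins at a price above $y$. Let this type cap all his bids at $y$.

If the original price is below $y$, the announcement and his payoff are unchanged. Otherwise his original payoff is $x_j(v-p)$, since the aftermarket gives him no surplus. After capping he wins at most $x_j$ units, at a price of at most $y$, and so obtains at least $x_j(v-y)$. The deviation never hurts and sometimes strictly helps, a contradiction.

When dealer $i$ is high, the second claim follows from the first and Lemma 1(a). By independence it holds in general. ∎

The next lemma is the demand reduction step. A buyer never lets his own bids push the price up to his value.

**Lemma 3.** *If buyer $j$ is active and $p=v_j$, then the other agents have at least $m$ bids that are at least $p$.*

*Proof.* Condition on $v_j=z$. Take $\eta>0$ so small that $z-\eta$ exceeds $r$ and all lower levels. Let $j$ cap every bid except his first at $z-\eta$. This weakly lowers both his quantity and the price.

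If $p<z-\eta$, nothing changes. If $p\ge z-\eta$, then $v^*\ge z$ by Lemma 2, so he had no aftermarket surplus to lose. There are three cases for his auction payoff.

- If $p>z$, it does not fall.
- If $z-\eta\le p<z$, it falls by at most $m\eta$.
- If $p=z$, it was zero and remains non-negative.

Suppose in the last case that also $\theta_j<z-\eta$. Then his first bid is at least $z$, and after capping at most $m$ bids exceed $z-\eta$. He wins at a price of at most $z-\eta$ and gains at least $\eta$. Since the deviation is unprofitable,
$$\Pr[p=z,\ \theta_j<z-\eta]\le m\Pr[z-\eta\le p<z].$$
Letting $\eta\to0$ gives $\Pr[p=z,\ \theta_j<z]=0$. As $r<z$, the claim follows. ∎

### A.2 Dealers Are Rarely Outbid

For a heavy level $t$, put $\pi_t=w_t/z_t$. Then $\Pr[v_j=z_t]=\pi_t/h=w_{t-1}/z_t$. Let $S_i$ be the event that dealer $i$ is low, her first bid is eligible, she wins nothing, and $\theta_i\le Z$.

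**Lemma 4.** *For every dealer $i$ and heavy level $t$, $\ \Pr[S_i,\ \theta_i<z_t\le v^*]\le4\pi_t/h$.*

*Proof.* Write $\theta=\theta_i$. We first check that $\theta\le v^*$ on $S_i$. This follows from Lemma 2 unless $\theta=r>0$. In that case an eligible bid has lost, so all units are sold at a positive price. Lemma 1(b) then gives $v^*\ge z_1>r$.

Let the low dealer submit $(3Z/2,0,\dots,0)$ whenever her equilibrium first bid lies in $[r,Z]$. By Claim 1, she loses nothing where she was already winning. By Lemma 2, $\theta\notin(Z,2Z)$, so her additional wins occur exactly on $S_i$. She can recognize this event, and on it she may ask any price $f(\theta)$. Since the deviation is unprofitable,
$$\mathbf E\big[f(\theta)\mathbf 1\{v^*\ge f(\theta)\}-\theta;\ S_i\big]\le0. \tag{3}$$

We apply (3) three times. First, let $f$ round $\theta$ up to the nearest member of $\{0,z_1,\dots,z_{L+2}\}$. The integrand is $f(\theta)-\theta\ge0$. Hence on $S_i$, the threshold is zero or a level.

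Second, let $f(\theta)=2\theta$ for $\theta<z_t$, and $f(\theta)=\theta$ otherwise. For $\theta<z_t$, the integrand is $\theta$ if $v^*>\theta$ and $-\theta$ if $v^*=\theta$. For $\theta\ge z_t$ it vanishes. Therefore
$$\mathbf E[\theta;\ S_i,\ \theta<z_t]\le2C,\qquad\text{where } C=\mathbf E[\theta;\ 0<\theta=v^*<z_t].$$

Third, $f(\theta)=\max(\theta,z_t)$ gives
$$z_t\Pr[S_i,\ \theta<z_t\le v^*]\le\mathbf E[\theta;\ S_i,\ \theta<z_t]\le 2C.$$

It remains to show $C\le2w_{t-1}$. By independence we may compute $C$ conditional on dealer $i$ being high. Then $p=\theta=v^*$ on the event in question, by Lemma 1(a). Outcomes with two or more active buyers contribute at most $q\sum_j\mathbf E[v_j]=Vq\le1$.

Suppose $j$ is the only active buyer. Let $\zeta_j$ be the largest among the other buyers' first bids and the dealers' second bids. By Lemma 3, the agents other than $j$ have $m$ bids that are at least $p$. At most $m-1$ of these are dealers' first bids, so $\zeta_j\ge p$. Lemma 1(b) rules out $\zeta_j>p$. Hence $\zeta_j=v_j$.

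Since $\zeta_j$ is independent of $v_j$, these outcomes contribute at most
$$\sum_{j}\sum_{s<t}\frac{w_s}{h}\Pr[\zeta_j=z_s]\le w_{t-1}.$$
Thus $C\le w_{t-1}+1\le2w_{t-1}$. ∎

Lemma 4 covers only thresholds below $z_t$. For one of the two heavy levels, this is all we need.

**Lemma 5.** *There are a heavy level $t$ and a set of at most $m$ exceptional buyers such that the following holds for every other buyer $j$ and every dealer $i$. If $v_j=z_t$, $x_j\ge2$, $p<z_t$ and $x_i=0$, then $\theta_i<z_t$.*

*Proof.* **Case 1: every high dealer's second bid is almost surely below $Z$.** Take $t=L+2$. Call a buyer exceptional if he bids above $Z$ with positive probability. Since $p\le Z$ and bids are independent across agents, there are at most $m$ such buyers.

For any other buyer $j$, the hypotheses give $\theta_i\le b_{j1}\le Z$. Since $p<Z$, all bids of at least $Z$ win, so at most $m-2$ of them belong to agents other than $j$. It therefore suffices to show that the following event has probability zero: $v_j=\theta_i=Z$, and the agents other than $i$ and $j$ have at most $m-2$ bids of at least $Z$.

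This event does not involve dealer $i$, so we may condition on her being high. On the event we then have $p=Z$ by Lemma 1(a), while the agents other than $j$ have at most $m-1$ bids of at least $Z$. By Lemma 3 its probability is zero.

**Case 2: some high dealer's second bid is at least $Z$ with positive probability.** When she bids this way and $v^*<Z$, Lemma 2 gives $p<Z$. She then wins at least two units, so $p=0$ by Lemma 1(b).

Take $t=L+1$. Call a buyer exceptional if, with value $z_t$, he makes a positive bid with positive probability. There are at most $m-2$ such buyers. Otherwise, with positive probability, they and this dealer would make at least $m+1$ positive bids while $v^*<Z$.

Any other buyer with value $z_t$ bids zero on every unit. If he wins a unit and $x_i=0$, then $\theta_i=0$. ∎

### A.3 Dealers Rarely Resell Cheaply

Let $X_{js}$ be buyer $j$'s expected final quantity when his value is $z_s$. Let $P_{js}$ be his expected total payment over both stages. Let $Y_t$ be the number of units resold at prices below $z_t$.

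**Lemma 6.** *For each heavy level $t$, $\ \mathbf E[Y_t;\ v^*\ge z_t]\le6m\pi_t/h$.*

*Proof.* No unit is sold at a price strictly between $z_{t-1}$ and $z_t$, since a higher price in that interval sells in the same events. Let $R$ be the dealers' expected revenue from sales at prices up to $z_{t-1}$.

A buyer can imitate any of his other types throughout the game, and he can secure a non-negative utility. Set $X_{j0}=P_{j0}=0$. The usual incentive constraints show that $X_{js}$ is non-decreasing in $s$, and that $P_{js}-P_{j,s-1}\le z_s(X_{js}-X_{j,s-1})$. Summing and using (1),
$$\sum_{s<t}\Pr[v_j=z_s]\,P_{js}\le\sum_{s<t}(X_{js}-X_{j,s-1})\,z_s\Pr[v_j\ge z_s]\le\frac{2mw_{t-1}}{h}.$$
The types $v_j\ge z_t$ contribute at most $mz_{t-1}\Pr[v_j>z_{t-1}]\le mw_{t-1}/h$ to $R$. Summing over the $h$ buyers gives $R\le3mw_{t-1}$.

Only low dealers resell, and each could replace all her offers below $z_t$ by $z_t$. None gains by doing so, which gives
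$$(z_t-c)\,\mathbf E[Y_t;\ v^*\ge z_t]\le R.$$
The lemma follows because $c\le z_t/2$. ∎

### A.4 Bounding the Welfare

*Proof of Proposition 3.* Take $t$ and the exceptional buyers from Lemma 5. Let $U_j$ be buyer $j$'s expected utility when his value is $z_t$. His realized utility, divided by $z_t$, is at most $m$. It is also at most $x_j\mathbf 1\{p<z_t\}+Y_t$.

Let $A_j$ be the event that $v_j=z_t$ and no other buyer is active. If $j$ is not exceptional, then on $A_j$,
$$x_j\mathbf 1\{p<z_t\}\le m-K+\sum_i\mathbf 1\{S_i,\ \theta_i<z_t\le v^*\}.$$
This is immediate if the left side is at most $1$, because $K\le m-1$. Otherwise, each dealer counted in $K$ either wins a unit or, by Lemma 5, is counted in the sum.

The events $A_j$ are disjoint and independent of $K$. We apply Lemmas 4 and 6 on these events. For exceptional buyers and for outcomes with several active buyers, we use the trivial bound $m$. This gives
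$$\frac{\pi_t}{h}\sum_j\frac{U_j}{z_t}\le\pi_t(m-\kappa)+\frac{4m\pi_t}{h}+\frac{6m\pi_t}{h}+\frac{m^2\pi_t}{h}+mq\pi_t .$$
Since $q\le1/h$, the average of $U_j/z_t$ over buyers is at most $m-\kappa+(m^2+11m)/h$.

Now let $s\le L$. Type $z_t$ can imitate type $z_s$, and $P_{js}\le mz_s$. Hence $U_j\ge z_tX_{js}-mz_s$, so $X_{js}\le U_j/z_t+m/h^2$. The buyers' expected value is therefore
$$\sum_sw_s\cdot\frac1h\sum_jX_{js}\le L\Big(m-\kappa+\frac{m^2+12m}{h}\Big)+m(h+h^2).$$
Low dealers add at most $\kappa c$, and high dealers at most $2m$. Finally, $m(h+h^2)+2m\le3mL/h$ and $m^2+15m\le9m^2$. ∎

## Appendix B: Missing Proofs for Existence of Equilibria

### B.1 Proof of Proposition 1

Let dealers and inactive buyers bid truthfully, which is always optimal for them without resale. For a buyer with value $z>0$, define
$$B_z=\{b:\ z=b_1\ge b_2\ge\dots\ge b_m\ge0\}.$$
For $b\in B_z$, let $\bar x_j$ be his quantity if he wins all ties, and let $\bar u_j=\bar x_j(z-p)$. Any bid vector earns at most the $\bar u_j$ of the vector obtained by capping it at $z$ and setting its first bid to $z$. Indeed, when it earns a positive amount, this change affects only winning bids and preserves the price.

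Restrict each active type to a finite subset of $B_z$, and take a mixed equilibrium of the resulting finite game. Let the subsets become dense, and pass to a subsequence along which the joint law of values, bids and allocation converges weakly. The limit consists of independent strategies $\sigma$ and a random allocation $x^*$ that serves $m$ highest bids under some resolution of ties. The price is continuous in the bids, so the equilibrium utility of buyer $j$ with value $z$ converges to $\mathbf E[x_j^*(z-p)]$. Here and in the next two paragraphs, expectations are conditional on $v_j=z$.

Fix $b\in B_z$ and $\eta>0$, and let $b^\eta_k=\min(b_k+\eta,z)$. This vector always earns at least $\bar u_j(b)-m\eta$. For all but countably many $\eta$, none of its coordinates below $z$ is an atom of another agent's bids under $\sigma$. Ties at price $z$ do not affect his payoff. His payoff is therefore continuous at $(b^\eta,b_{-j})$ for almost every $b_{-j}$.

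Approximating $b^\eta$ in the finite games and letting $\eta\to0$, we obtain
$$\mathbf E[x_j^*(z-p)]\ \ge\ \sup_{b\in B_z}\mathbf E[\bar u_j(b)]\ \ge\ \mathbf E_\sigma[\bar u_j]\ \ge\ \mathbf E[x_j^*(z-p)].$$
Equality holds throughout. So almost surely $x^*_j=\bar x_j$ for all buyers with $v_j>p$ at once.

These are exactly the buyers whose first bid exceeds $p$, and our tie-breaking rule serves them first. It therefore also gives each of them $\bar x_j$ units. Every active type thus attains the supremum above, and $\sigma$ is a BNE.

In this equilibrium, a buyer with value $z$ could bid $z$ on every unit. He would never lose money. When no other buyer is active and no dealer is high, he would earn at least $m(z-c)\ge mz(1-h^{-2})$. When no buyer is active, the price is zero and each dealer earns at least $c$. Summing utilities,
$$\mathrm{Wel}\ge(1-q-m/Z)(1-h^{-2})\,mV+(1-q)(m-1)c,$$
which is $(1-o(1))\mathrm{OPT}$ by (2). ∎

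### B.2 Proof of Proposition 2

**The aftermarket.** Buyers and high dealers plainly act optimally. Consider a low dealer who holds exactly one unit, after any bid of her own. If the announcement is inconsistent with the others' strategies, let her believe that $v^*=Z$. If it is consistent and $p\ge Z$, some buyer has bid $Z$, so again $v^*=Z$. In both cases asking $Z$ is optimal.

If $p<Z$, all the other dealers win, so at most one buyer wins. If none does, no buyer is active, and asking $Z$ is optimal. If buyer $j$ wins, then $v_j=v^*$, and raising $v_j$ would leave the announcement unchanged. Her posterior on $v^*$ is thus a mixture of distributions of the form "$v_j$ conditioned on $v_j\ge y$".

Asking $Z$ is optimal under each of these. Omitting the normalizing factor, (1) shows that any price up to $z_{L+1}$ gains at most $2w_{L+1}/h=2$ over keeping the unit. The price $Z$ gains $(Z-c)\Pr[v_j=Z]\ge h/2\ge2$. Prices in between sell no more often than $Z$.

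**The auction.** Buyers get no surplus in the aftermarket, and winning two or more units requires a price of at least $Z$. So buyer $j$ earns at most $(v_j-\theta_j)^+$, which his prescribed bid attains. A high dealer likewise attains her upper bound $(2Z-\theta_i)^+$.

For a low dealer, $\theta_i$ is the larger of $r$ and the second-highest buyer value. Let $\omega$ be the announcement that follows a winning bid on a single unit, and let
$$g=c+(Z-c)\mathbf 1\{v^*=Z\}-\theta_i$$
be her payoff from then asking $Z$. She could avoid a loss by keeping the unit if $\theta_i=r\le c$, and by asking $\theta_i\le v^*$ otherwise. Since asking $Z$ is optimal, $\mathbf E[g\mid\omega]\ge0$.

Any bid vector, followed by her optimal aftermarket play, earns at most $g$ when it wins some unit and zero otherwise. Whether it wins some unit is determined by $\omega$. Its expected payoff is therefore at most $\mathbf E[g]$. Her prescribed bid attains this, because it loses only when $\theta_i=Z$, where $g=0$. ∎
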